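# Native RNA reactivities when adducts refold the molecule: minimax risk and optimal titration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard model of SHAPE-Seq assumes that an adduct has no effect on where later adducts form. We ask how the reagent should be dosed, and how well the reactivities of the unmodified RNA can be estimated, without this assumption. We retain Poisson exposures, first-adduct readout, and unknown positive natural drop-off that is independent of the adducts. Doses are known, the number of sites is fixed, and the number $N$ of reads tends to infinity. With a control and $d$ doses, the minimax mean squared error has order $N^{-d/(d+1)}$. With unrestricted doses, even chosen adaptively, it is $(4+o(1))v_k(\log N)^2/N$ at site $k$, where $v_k$ is an explicit function of the drop-off. Every nonadaptive design attaining this constant has the same limiting form: one third of the reads go to the control, and a fraction $4/(\pi m)^2$ goes to the dose $(\pi m)^2/(4\log N)$, for $m=1,2,\dots$ The factor $(\log N)^2$ persists under arbitrarily small fixed relative perturbations of a positive reactivity profile, at every site with reactivity beyond it. For such perturbations we bound the constant from both sides, and the bounds meet in the limit of long RNAs with comparable sites.

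chemical mapping | RNA folding | experimental design | minimax estimation | single-hit kinetics

In SHAPE-Seq, a reagent forms adducts at flexible nucleotides, and reverse transcriptase (RT) reports the adduct nearest the 3′ end. Aviran et al. (1) modeled the experiment by a Poisson number of exposures, each of which selects a site independently from a profile $\Theta$. They derived maximum-likelihood estimates of $\Theta$ from a treated channel and an untreated control.

Experiments are usually calibrated to about one hit per molecule. A traditional reason is that an adduct may disturb the fold, so that later adducts report on a damaged molecule. This effect is absent from the model, and a good fit does not exclude it. Suppose that an RNA with two sites initially reacts only at site 2, and that the first adduct redirects all later exposures to site 1. At one hit per molecule, the model of ref. 1 fits the fragment distributions exactly. Yet it assigns reactivity $1-\log 2\approx 0.31$ to site 1, which is unreactive in the native fold.

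Here we let the sites of successive exposures depend on one another in any way. We determine the cost of this freedom, including its leading constant, and the titration that an optimal nonadaptive experiment must approach. We also show that, for weak perturbations, the cost at a site is governed by the reactivity that the first-adduct readout hides behind that site.

The closed-form estimates of ref. 2 and the study of dose and depth in ref. 3 retain independence between sites. Calonaci et al. (4) report evidence of concentration-dependent reactivities, which they attribute to a different mechanism, cooperative reversible binding of the reagent.

Mathematically, we estimate a derivative at dose zero. Designs for extrapolation and slope estimation with polynomials of fixed degree are classical (5, 6), and we borrow their allocation of observations in proportion to interpolation weights. The closest methods come from learning quantum dynamics, where initial derivatives are estimated by finite differences (7), Chebyshev interpolation (8), or Legendre kernels (9). Transferred to our model, such rules already give upper bounds of the right order. Our contributions are the lower bounds, the exact constant, the uniqueness of the limiting design, and the dependence on position. Our use of duality and complex analysis for Poisson mixtures is in the spirit of ref. 10.

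## Modeling Adduct-Induced Refolding

Sites are numbered $1,\dots,n$ from the 3′ end. Successive exposures of a molecule have outcomes $J_1,J_2,\ldots\in\{1,\dots,n+1\}$. The outcome $n+1$ means that the exposure fails or lands beyond the analyzed region. The *native reactivity* of site $k$ is
$$\theta_k=\operatorname{Prob}(J_1=k).$$

At dose $c$, the molecule receives an independent Poisson number of exposures with mean $c$. The law of $(J_i)$ does not depend on $c$. By uniformization, this includes every continuous-time Markov model of adduct formation whose total rate is at most one per unit dose. Ref. 1 is the case of independent, identically distributed $J_i\le n$. As there, a site may be exposed repeatedly.

Independently of the adducts, RT drops off at site $k$ with conditional probability $\gamma_k$. The vector $\Gamma=(\gamma_k)$ is unknown and lies in a fixed compact box $\mathcal G\subset(0,1)^n$ with nonempty interior. Put
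$$G_k=\prod_{j\le k}(1-\gamma_j),\qquad v_k=\frac{\gamma_k}{G_k}.$$

A read records the stopping site $Z$, with $Z=n+1$ for a complete fragment. Writing $a_{i,k}=\operatorname{Prob}(J_1,\dots,J_i>k)$, we have
$$R_k(c):=\operatorname{Prob}_c(Z>k)=G_kS_k(c),\qquad S_k(c)=e^{-c}\sum_{i\ge0}a_{i,k}\frac{c^i}{i!}.\tag{1}$$
In particular, $G_0=S_0=1$ and
$$\theta_k=S_{k-1}'(0)-S_k'(0).\tag{2}$$

We consider two classes of laws for $(J_i)$.

- **Arbitrary refolding.** The class $\mathcal M$ contains all laws.
- **Weak refolding.** Fix $0<\delta<1$ and a distribution $\Theta^\circ$ on $\{1,\dots,n+1\}$ with $\theta^\circ_1,\dots,\theta^\circ_n>0$. The class $\mathcal M_\delta$ contains the laws for which $\operatorname{Prob}(J_i=j\mid J_1,\dots,J_{i-1})$ always lies between $(1-\delta)\theta_j^\circ$ and $(1+\delta)\theta_j^\circ$.

We allow $\theta^\circ_{n+1}=0$. The *hidden reactivity* behind site $k$ is $\rho_k=\sum_{j>k}\theta^\circ_j$.

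The following lemma describes distortions of the dose response that weak refolding can produce. Throughout, $\Gamma^\circ$ is an interior point of $\mathcal G$, with associated quantities $G_j^\circ$ and $v_j^\circ$.

**Lemma 1.** *Let $1\le k\le l\le n$ and $\rho_l>0$. Let $\alpha_0,\dots,\alpha_n\in[0,1]$ vanish outside $k\le j\le l$, with $\alpha_k=1$. Suppose that a real function $\psi$ satisfies*
$$e^{\rho_lc}\psi(c)=\sum_{i\ge0} b_i\frac{c^i}{i!},\qquad |b_i|\le B\rho_l^{\,i}.\tag{3}$$
*There is $\eta>0$, independent of $\psi$ and $B$, such that whenever $|t|B\le\eta$, some law in $\mathcal M_\delta$ and some $\Gamma=\Gamma^\circ+O(|t|B)$ in $\mathcal G$ give*
$$R_j(c)=G_j^\circ e^{-(1-\rho_j)c}\bigl(1+t\alpha_j\psi(c)\bigr),\qquad
\theta_k=\theta_k^\circ-\frac{t\psi'(0)}{1+t\psi(0)}\tag{4}$$
*for all $j\le n$ and $c\ge0$.*

**Proof:** For $k\le j\le l$, write $e^{\rho_jc}\psi(c)=\sum_i b_{i,j}(\rho_jc)^i/i!$. Multiplying Eq. 3 by $e^{(\rho_j-\rho_l)c}$ and using the binomial theorem gives $|b_{i,j}|\le B$. Also $b_{0,j}=\psi(0)$. Set $b_{i,j}=0$ for the other $j$.

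Take the $J_i$ independent, and set
$$\operatorname{Prob}(J_i>j)=\rho_j\,\frac{1+t\alpha_jb_{i,j}}{1+t\alpha_jb_{i-1,j}},\qquad G_j=G_j^\circ\bigl(1+t\alpha_j\psi(0)\bigr).$$
Then $\operatorname{Prob}(J_i=j)=\theta_j^\circ(1+O(|t|B))$ uniformly in $i$ and $j\le n+1$, and $\Gamma=\Gamma^\circ+O(|t|B)$. These choices are therefore admissible for small $\eta$. The product over exposures telescopes to
$$a_{i,j}=\rho_j^{\,i}\,\frac{1+t\alpha_jb_{i,j}}{1+t\alpha_j\psi(0)}.$$
Eqs. 1 and 2 now give Eq. 4. ∎

## Modeling Titration

A *design* assigns a dose $c\ge0$ to each of $N$ reads, taken from independent molecules. Dose zero is the control. An *adaptive* design may choose each dose using earlier reads and independent randomization. A *nonadaptive* design is a list of doses fixed in advance.

The *risk* of a design and an estimator at site $k$, over a class $\mathcal C$, is
$$\sup_{\mathcal C\times\mathcal G}\ \frac{E(\hat\theta_k-\theta_k)^2}{v_k}.$$
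We write $\mathcal R_N(\mathcal C)$ for its infimum over all adaptive designs and estimators. Unless stated otherwise, limits are taken as $N\to\infty$ with $n$, $k$, $\mathcal G$ and the class fixed. Logarithms are natural.

## Minimax Estimation

Our estimators apply a differentiation rule
$$Qf=\sum_{m=0}^d w_mf(c_m)\approx f'(0),\qquad c_0=0,$$
with nonzero weights. Write $\|w\|=\sum_m|w_m|$.

**Algorithm 1** (inputs: a rule $Q$ and a constant $\beta$):

1. Collect $N_m=\lceil (N-d-1)|w_m|/\|w\|\rceil$ reads at dose $c_m$. This uses at most $N$ reads.
2. Let $\hat R_j(c_m)$ be the fraction of these reads with $Z>j$. Set $\hat G_j=\hat R_j(0)$ and $U_j=\sum_m w_me^{(1-\beta)c_m}\hat R_j(c_m)$.
3. Report $\hat\theta_k=U_{k-1}/\hat G_{k-1}-U_k/\hat G_k$, clipped to $[0,1]$. Report zero if a denominator vanishes.

**Lemma 2.** *Fix $0<\lambda\le1$ and $\beta\ge(1+\lambda)/2$, and consider the laws with $a_{i,k-1}\le\lambda^i$ for all $i$. Put $f_j(c)=e^{(1-\beta)c}S_j(c)$. Suppose that $|Qf_j-f_j'(0)|\le\varepsilon_N=O(1)$ for $j=k-1,k$. Suppose also that $d=o(N)$, $\|w\|^2=O(N)$, and $|w_0|/\|w\|$ is bounded away from zero. Then, uniformly over these laws and $\mathcal G$,*
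$$\sqrt{E(\hat\theta_k-\theta_k)^2}\le 2\varepsilon_N+
\left[\frac{\|w\|}{N-d-1}\sum_m|w_m|\left(v_k+\frac{2\min(1,c_m)}{G_{k-1}}\right)\right]^{1/2}
+O\!\left(\sqrt{\frac{\log N}{N}}\right).\tag{5}$$

**Proof:** Let $\tilde\theta=U_{k-1}/G_{k-1}-U_k/G_k$. Its mean is $Qf_{k-1}-Qf_k$, which is within $2\varepsilon_N$ of $\theta_k$ by Eq. 2. Each read enters $\tilde\theta$ through
$$W=\frac{\mathbf 1\{Z>k-1\}}{G_{k-1}}-\frac{\mathbf 1\{Z>k\}}{G_k},\qquad
E_cW^2=v_kS_k(c)+\frac{S_{k-1}(c)-S_k(c)}{G_{k-1}}.$$
We have $S_k\le S_{k-1}\le e^{-(1-\lambda)c}$, $S_{k-1}-S_k\le c$, and $2(1-\beta)\le1-\lambda$. Treating $c\le1/2$ and $c>1/2$ separately gives
$$e^{2(1-\beta)c}E_cW^2\le v_k+2\min(1,c)/G_{k-1}.$$
Hence the bracket in Eq. 5 bounds the variance of $\tilde\theta$.

For $j=k-1,k$, the same inequalities give $\operatorname{Var}U_j\le\|w\|^2/(N-d-1)$. The mean of $U_j$ is bounded, so $EU_j^2=O(1)$. Since $N_0$ is at least a fixed fraction of $N$, Hoeffding's inequality gives $|\hat G_j-G_j|=O(\sqrt{\log N/N})$ outside an event of probability $O(N^{-2})$. Outside that event, replacing $G_j$ by $\hat G_j$ contributes the last term of Eq. 5. On that event the error is at most one. Clipping never increases the error. ∎

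We first consider experiments with few doses. The usual two-channel experiment has $d=1$.

**Theorem 1.** *Fix $d\ge1$. Among designs restricted to the control and $d$ positive doses chosen in advance, possibly depending on $N$, the minimax risk over $\mathcal M$ has order $N^{-d/(d+1)}$. At any fixed finite set of doses, $\theta_k$ is not identifiable. Both statements also hold over $\mathcal M_\delta$ if $\rho_k>0$.*

**Proof:** Put $h=N^{-1/(2d+2)}$. For the upper bound, let $Q$ differentiate at zero the interpolating polynomial on $0,h,\dots,dh$, and take $\beta=\lambda=1$. The weights form a fixed vector divided by $h$. Differentiating $S_j$ takes successive differences of the $a_{i,j}$, so $|S_j^{(d+1)}|\le2^{d+1}$ and $\varepsilon_N=O(h^d)$. Lemma 2 gives risk $O(h^{2d}+1/(Nh^2))=O(N^{-d/(d+1)})$.

For the lower bound it suffices to treat $\mathcal M_\delta$. Given the doses, apply Lemma 1 with $l=k$ and
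$$\psi(c)=c\,e^{-\rho_kc}\prod_{m:\,c_m>h}(1-c/c_m).$$
Eq. 3 holds with $B=O(h^{-d})$, uniformly in the doses. Thus $t=0$ and $t=\eta'h^d$ are both admissible for a small constant $\eta'>0$. The two models have values of $\theta_k$ that differ by $\eta'h^d$.

Their read distributions agree at every chosen dose above $h$. At doses at most $h$, their fragment probabilities are bounded away from zero and differ by at most $2\eta'h^{d+1}$. The Kullback–Leibler divergence for the whole experiment is therefore $O(N\eta'^2h^{2d+2})=O(\eta'^2)$. Le Cam's two-point inequality gives risk at least a constant times $h^{2d}$.

For a fixed set of doses, choose $h$ below the smallest positive dose instead. The two models then have identical read distributions at all the doses. ∎

To do better, the number of doses must grow. We place them at the squared zeros of a Hermite polynomial.

**Algorithm 2** (inputs: $0<\lambda\le1$ and $r>\lambda$):

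1. Set $\beta=(1+\lambda)/2+2(r-\lambda)$, which exceeds $r$. Define $u,p>0$ by $\beta=r\cosh u$ and $p=r\sinh u$.
2. Set $d=\lceil\log(N\log N)/(2u)\rceil$ and $\nu=4d+3$. Let $0=x_0<x_1<\dots<x_d$ be the nonnegative zeros of $\varphi(x)=e^{-x^2/2}H_{2d+1}(x)$.
3. Run Algorithm 1 with
$$c_m=\frac{x_m^2}{2p},\qquad w_0=-\frac{p\nu}{3},\qquad w_m=-\frac{4p\,\varphi'(0)}{x_m^2\,\varphi'(x_m)}\quad(m\ge1).\tag{6}$$

**Theorem 2.** *At every site,*
$$\mathcal R_N(\mathcal M)=(4+o(1))\frac{(\log N)^2}{N}.$$
*Algorithm 2, with $\lambda=1$ and $r\downarrow1$ sufficiently slowly, attains this risk at all sites with a single nonadaptive design.*

Attaining the constant leaves no freedom in the limiting design.

**Theorem 3.** *Suppose that a sequence of nonadaptive designs and estimators attains the risk in Theorem 2 at some site. Then the empirical distribution of $2\sqrt{c\log N}$ over the $N$ reads converges weakly to the distribution with mass $1/3$ at zero and mass $4/(\pi m)^2$ at $\pi m$, for each $m\ge1$.*

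For weak refolding, the constant depends on position. Define $\kappa(1)=2$ and, for $0<\rho<1$,
$$\kappa(\rho)=2\rho\,\frac{\sinh u}{u},\qquad\text{where }u>0\text{ and }\cosh u=\frac{1+\rho}{2\rho}.\tag{7}$$
This function is continuous and increasing on $(0,1]$.

**Theorem 4.** *Let $k\le l\le n$ and $\rho_l>0$. Put $\omega=1+v_k^\circ/(v_{k+1}^\circ+\dots+v_{l+1}^\circ)$ if $l<n$, and $\omega=1$ if $l=n$. For every $0<\delta<1$,*
$$\frac{\rho_l^2}{\omega\rho_k^2}\,\kappa(\rho_k)^2
\le\liminf_{N\to\infty}\frac{N\mathcal R_N(\mathcal M_\delta)}{(\log N)^2}
\le\limsup_{N\to\infty}\frac{N\mathcal R_N(\mathcal M_\delta)}{(\log N)^2}
\le\kappa\bigl(\min\{1,(1+\delta)\rho_{k-1}\}\bigr)^2.\tag{8}$$

Theorems 2–4 are proved in full in *SI Text* below.

## Results

**Weak refolding has the same order of cost as arbitrary refolding.** The lower bound in Eq. 8 does not involve $\delta$. At a site with $\rho_k>0$, any fixed tolerance for refolding therefore raises the minimax error from the parametric order $1/N$ to $(\log N)^2/N$.

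**For long RNAs, the two bounds meet.** Suppose that all $\theta_j^\circ$ and $\gamma_j^\circ$, $j\le n$, lie between two fixed positive multiples of $1/n$. Consider sites at which $\rho_k$ is bounded away from zero, and take $l=\min(n,k+\lfloor\sqrt n\rfloor)$. Then $\rho_l/\rho_k$ and $\omega$ are both $1+O(n^{-1/2})$. Both ends of Eq. 8 are consequently $\kappa(\rho_k)^2(1+o(1))$ as $n\to\infty$ and $\delta\to0$. These limits are taken after $N\to\infty$.

| Hidden reactivity $\rho_k$ | 1 | 0.5 | 0.1 |
|---|---|---|---|
| Risk constant $\kappa(\rho_k)^2$ | 4 | 1.35 | 0.20 |

**The total error has a simple bound.** Since $v_k=1/G_k-1/G_{k-1}$, the procedure in Theorem 2 satisfies
$$E\sum_{k=1}^n(\hat\theta_k-\theta_k)^2\le(4+o(1))\,\frac{1-G_n}{G_n}\,\frac{(\log N)^2}{N}.$$
The molecule enters the leading term only through the odds of natural drop-off in the control.

## Interpretation

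Refolding can add an oscillation in $\sqrt c$ to the dose response. Poisson averaging damps fast oscillations, and those with frequency above roughly $2\sqrt{\log N}$ fall below the sampling noise. An oscillation just under this frequency is hard to detect, yet its initial slope is about $2\log N$ times its amplitude. This accounts for the constant in Theorem 2.

The doses in Theorem 3 are the extrema of that oscillation. Their masses, with alternating signs, are the coefficients of the classical sampling formula for the second derivative of a band-limited function, of the kind used to prove Bernstein's inequality (11). Evaluating the limiting formulas at $N=10^6$ gives the following first terms.

| Dose | 0 | 0.18 | 0.71 | 1.61 | 2.86 |
|---|---|---|---|---|---|
| Share of reads | 33.3% | 40.5% | 10.1% | 4.5% | 2.5% |

The function $\kappa$ combines two effects of first-adduct readout. A read that passes site $k$ can have been distorted only by exposures hidden behind $k$, so a small $\rho_k$ limits the distortion. A small $\rho_k$ also means that few reads pass $k$ at high doses, which limits the information available to correct it.

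## Discussion

When adducts may alter the fold, no fixed dose identifies native reactivities over either model class, at sites with reactivity beyond them. The best single treated dose gives worst-case root mean squared error of order $N^{-1/4}$. Titration reduces this to order $\log N/\sqrt N$, and no adaptive scheme improves the constant in Theorem 2.

These results are asymptotic, and we have not tested them on data. The dose table illustrates a limit and is not a finite-sample guarantee. The model assumes known doses and drop-off that is the same in every channel. It does not account for dose-dependent library bias or, in general, for the reversible binding studied in ref. 4.

The lower bounds also use the fact that the number of exposures is not bounded by $n$. Repeated exposures permit this, as do adducts on a long stretch beyond the analyzed region. We claim no such bounds for a kinetic model with a fixed finite number of states.

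## SI Text

Write $\Lambda_m(x)=e^{-x/2}L_m(x)$ for the Laguerre functions and $\mathsf J_0$ for the Bessel function of order zero. We use the following standard facts (12):
$$|\Lambda_m(x)|\le1\ \ (x\ge0),\qquad \Lambda_m(0)=1,\qquad\Lambda_m'(0)=-(m+\tfrac12).$$
For $p>0$ and $\operatorname{Re}s>0$, the Laguerre generating function gives
$$e^{-sc}=(1-z)\sum_{m\ge0}z^m\Lambda_m(2pc),\qquad z=\frac{s-p}{s+p}.\tag{9}$$

The Mehler–Heine formula states that $L_m(x/m)\to\mathsf J_0(2\sqrt x)$ locally uniformly (ref. 12, Theorem 8.1.3). Moreover, $|\Lambda_m(x)|\le C((mx)^{-1/4}+m^{-1/3})$ for $m\ge1$ and $x>0$ (ref. 13, Lemma 1.5.3). Since $\mathsf J_0$ vanishes at infinity, these imply
$$\sup_{x\ge0}\left|\Lambda_m(x)-\mathsf J_0(2\sqrt{mx})\right|\longrightarrow0.\tag{10}$$

Finally, suppose that $\beta=r\cosh u$, $p=r\sinh u$ and $\tau=e^{-u}$, with $r,u>0$. Then $\beta-p=r\tau$ and $\beta+p=r/\tau$, so
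$$\left|\frac{\zeta-(\beta-p)}{\zeta-(\beta+p)}\right|=\tau\qquad\text{for }|\zeta|=r.\tag{11}$$

### Upper bounds

**Lemma 3.** *The rule in Eq. 6 satisfies $Qf=f'(0)$ whenever $e^{pc}f(c)$ is a polynomial of degree at most $d$. For fixed $p$,*
$$\|w\|\le p(\nu+\sqrt\nu),\qquad\sum_m|w_m|\min(1,c_m)=O(\sqrt d).$$

**Proof:** Put $g(x)=f(x^2/(2p))$, so that $f'(0)=pg''(0)$. The function $e^{x^2/2}g(x)$ is an even polynomial of degree at most $2d$. With $x_{-m}=-x_m$, Lagrange interpolation gives
$$g(x)=\sum_{m=-d}^d g(x_m)\frac{\varphi(x)}{\varphi'(x_m)(x-x_m)}.$$
The function $\varphi$ is odd and satisfies $\varphi''+(\nu-x^2)\varphi=0$. Differentiating twice at zero gives the weights in Eq. 6.

Sturm comparison gives $x_m\ge\pi m/\sqrt\nu$. The zeros of $H_{2d+1}$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i/2}$, $1\le i\le2d$. Hence $x_m^2\le4d=\nu-3$.

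On $[0,\sqrt\nu)$, the function $\varphi^2+\varphi'^2/(\nu-x^2)$ has derivative $2x\varphi'^2/(\nu-x^2)^2\ge0$. It follows that
$$|\varphi'(x_m)|\ge|\varphi'(0)|\sqrt{1-x_m^2/\nu}.$$
Using $(1-y)^{-1/2}\le1+y(1-y)^{-1/2}$ for $0\le y<1$, we obtain
$$|w_m|\le\frac{4p}{x_m^2}+\frac{4p}{\sqrt{3\nu}}\qquad(m\ge1).$$
The first terms sum to at most $2p\nu/3$, and the second terms to at most $p\sqrt\nu$. Adding $|w_0|$ gives the bound on $\|w\|$. Since $4pc_m/x_m^2=2$, we also have
$$\sum_m|w_m|\min(1,c_m)\le\sum_{m\ge1}\min\left(\frac{4p\nu}{\pi^2m^2},2\right)+p\sqrt\nu=O(\sqrt d).\qquad∎$$

**Lemma 4.** *Fix the inputs of Algorithm 2. Uniformly over $f(c)=e^{-\beta c}\sum_i a_ic^i/i!$ with $|a_i|\le\lambda^i$, we have $|Qf-f'(0)|=O(d\tau^d)$.*

**Proof:** On $|\zeta|=r$, the series $A(\zeta)=\sum_i a_i\zeta^{-i-1}$ is bounded by $1/(r-\lambda)$, and
$$f(c)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}e^{-(\beta-\zeta)c}A(\zeta)\,d\zeta.$$
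Apply Eq. 9 with $s=\beta-\zeta$. By Eq. 11, $|z|=\tau$ on the contour. Therefore
$$f(c)=\sum_{m\ge0}y_m\Lambda_m(2pc),\qquad |y_m|\le\frac{2r}{r-\lambda}\tau^m.$$
The generating series converges uniformly for $|z|=\tau$ and bounded complex $c$, so we may differentiate termwise. The rule is exact on the terms with $m\le d$. Thus
$$|Qf-f'(0)|\le\sum_{m>d}|y_m|\bigl(\|w\|+p(2m+1)\bigr)=O(d\tau^d).\qquad∎$$

**Proof of the upper bounds in Theorems 2 and 4:** Take $\lambda=1$ for $\mathcal M$ and $\lambda=\min\{1,(1+\delta)\rho_{k-1}\}$ for $\mathcal M_\delta$. In both cases $a_{i,k}\le a_{i,k-1}\le\lambda^i$.

Fix $r>\lambda$. Since $\tau^d\le(N\log N)^{-1/2}$, Lemma 4 gives $\varepsilon_N=O(\sqrt{\log N/N})$. Lemma 3 verifies the other hypotheses of Lemma 2 and gives
$$\|w\|\le\left(\frac{2p}{u}+o(1)\right)\log N,\qquad \sum_m|w_m|\min(1,c_m)=o(\log N).$$
By Eq. 5, the risk is at most $((2p/u)^2+o(1))(\log N)^2/N$. As $r\downarrow\lambda$, we have $2p/u\to\kappa(\lambda)$.

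For $\lambda=1$ the design does not depend on $k$. A diagonal choice of $r$ therefore attains the constant 4 at all $n$ sites. ∎

### Lower bounds

Let $V\subset C_0[0,\infty)$ be the real linear span of the functions $x\mapsto\mathsf J_0(sx)$, $0<s<1$.

**Lemma 5.** *Suppose that a finite signed measure $\mu$ on $[0,\infty)$ satisfies $\int g\,d\mu=-g''(0)$ for all $g\in V$. Then its total variation is at least one. If it equals one, $|\mu|$ is the limiting distribution in Theorem 3. Moreover,*
$$\sup_{0\ne g\in V}\frac{|g''(0)|}{\|g\|_\infty}\ge1.\tag{12}$$

**Proof:** The function $\chi(s)=\int\cos(sx)\,d\mu(x)-s^2$ is continuous. By hypothesis, $\int\mathsf J_0(sx)\,d\mu(x)=s^2/2$. The identity $\mathsf J_0(x)=\frac2\pi\int_0^{\pi/2}\cos(x\sin\phi)\,d\phi$ then gives
$$\int_0^s\frac{\chi(y)}{\sqrt{s^2-y^2}}\,dy=0\qquad(0<s<1).$$
Multiply by $s/\sqrt{b^2-s^2}$ and integrate over $0<s<b$. This yields $\int_0^b\chi=0$ for every $b<1$. Hence
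$$\int\cos(sx)\,d\mu(x)=s^2\qquad(0\le s\le1).$$

Taking $s=1$ shows that the total variation is at least one. Equality forces $\mu$ to be supported on the multiples of $\pi$. Its masses are then the Fourier coefficients in
$$s^2=\frac13+\sum_{m\ge1}\frac{4(-1)^m}{\pi^2m^2}\cos(\pi ms).$$
If Eq. 12 failed, the Hahn–Banach and Riesz theorems would supply such a measure with total variation below one. ∎

**Proof of the lower bounds in Theorems 4 and 2:**

*The perturbation.* Set $r=\rho_l$, and define $u>0$ by $\cosh u=(1+\rho_k)/(2\rho_k)$. This is possible because $0<\rho_k<1$. Put $\beta=r\cosh u$, $p=r\sinh u$, $\tau=e^{-u}$ and $D=\log N/(2u)$. Then
$$K:=\frac{2p}{u}=\frac{\rho_l}{\rho_k}\kappa(\rho_k),\qquad 2(\beta-r)\le1-\rho_k.\tag{13}$$

Fix $g(x)=\sum_a y_a\mathsf J_0(s_ax)\in V$ with $g''(0)\ne0$, and define
$$f(c)=\sum_a y_a\Lambda_{\lfloor s_a^2D\rfloor}(2pc),\qquad\psi(c)=e^{(\beta-r)c}f(c).$$
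The map $s\mapsto\mathsf J_0(s\,\cdot)$ is continuous in the supremum norm for $s>0$. Eq. 10 and the value of $\Lambda_m'(0)$ therefore give
$$\sup_{c\ge0}\left|f(c)-g\bigl(\sqrt{2Kc\log N}\bigr)\right|\to0,\qquad
\psi'(0)=Kg''(0)\log N+O(1).\tag{14}$$

*Admissibility.* Write $e^{\beta c}\Lambda_m(2pc)=\sum_i b_ic^i/i!$. Taking Laplace transforms gives
$$\sum_i b_i\zeta^{-i-1}=\frac{(\zeta-\beta-p)^m}{(\zeta-\beta+p)^{m+1}}\qquad(|\zeta|>r\tau).$$
Cauchy's estimate on $|\zeta|=r$ and Eq. 11 give $|b_i|\le r^i\tau^{-m}/(1-\tau)$. Thus $\psi$ satisfies Eq. 3 with $B=O(N^{s_*^2/2})$, where $s_*=\max_a s_a<1$.

Put $T=\log N/\sqrt N$. Then $TB\to0$, so Lemma 1 applies to all $|t|\le T$ for large $N$. Eq. 3 also gives $|\psi|\le B$ on $[0,\infty)$.

If $l<n$, choose the $\alpha_j$ so that
$$\alpha_{j-1}-\alpha_j=\frac{v_j^\circ}{v^\circ_{k+1}+\dots+v^\circ_{l+1}}\qquad(k<j\le l+1).$$
If $l=n$, take $\alpha_j=1$ for all $j\ge k$. In both cases,
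$$\sum_{j=1}^n\frac{(\alpha_j-\alpha_{j-1})^2}{v_j^\circ}=\frac{\omega}{v_k^\circ}.$$

*Information in one read.* A read is a sequence of Bernoulli trials, in which site $j$ is passed with conditional probability $q_j=R_j/R_{j-1}$. Its Fisher information about $t$ is
$$I_t(c)=\sum_{j=1}^n\frac{R_j(c)}{1-q_j}\,(\partial_t\log q_j)^2.$$
By Eq. 4,
$$\partial_t\log q_j=\frac{(\alpha_j-\alpha_{j-1})\psi}{(1+t\alpha_j\psi)(1+t\alpha_{j-1}\psi)},\qquad 1-q_j\ge\gamma_j^\circ-o(1).$$
Only sites $j\ge k$ contribute, and for them $R_j(c)\le(1+o(1))G_j^\circ e^{-(1-\rho_k)c}$. Eq. 13 now gives
$$I_t(c)\le(1+o(1))\frac{\omega}{v_k^\circ}f(c)^2,\tag{15}$$
uniformly in $c\ge0$ and $|t|\le T$. Under any adaptive design, the score increments are martingale differences. The total information $I_N(t)$ is therefore the expected sum of $I_t(c)$ over the doses used.

*The risk.* Give $t$ the prior density $T^{-1}\cos^2(\pi t/(2T))$ on $[-T,T]$. It vanishes at the endpoints and has Fisher information $\pi^2/T^2=o(N)$. For this smooth family, the van Trees inequality (14) states that
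$$E\bigl(\hat\theta_k-\theta_k(t)\bigr)^2\ge\frac{\bigl(E\,\theta_k'(t)\bigr)^2}{E\,I_N(t)+\pi^2/T^2},$$
where expectations include the prior.

Let $A_N$ be the expected average of $g(\sqrt{2Kc\log N})^2$ over the $N$ doses. Combining Eqs. 4, 14 and 15, and using $v_k=v_k^\circ+o(1)$, we obtain
$$\frac{N}{(\log N)^2}\times\text{risk}\ \ge\ \frac{K^2g''(0)^2-o(1)}{\omega A_N+o(1)}.\tag{16}$$
The error terms do not depend on the design or the estimator.

Since $A_N\le\|g\|_\infty^2$, Eq. 12 gives the lower bound $K^2/\omega$ in Theorem 4. For Theorem 2, use $\mathcal M_\delta\subset\mathcal M$, take $l=n$, and choose profiles $\Theta^\circ$ with $\rho_n\uparrow1$. Then $\omega=1$ and $K\to2$. ∎

### Uniqueness of the limiting design

**Proof of Theorem 3:** Let $\xi$ be a vague subsequential limit of the empirical distributions on $[0,\infty)$. Its mass is at most one. Apply Eq. 16 with $l=n$ along this subsequence. Since $g^2\in C_0[0,\infty)$, optimality gives
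$$4\int g\bigl(x\sqrt{K/2}\bigr)^2\,d\xi(x)\ge K^2g''(0)^2\qquad(g\in V).$$
Letting $\rho_n\uparrow1$, so that $K\to2$, yields $\int g^2\,d\xi\ge g''(0)^2$.

Thus $g\mapsto-g''(0)$ is a well-defined functional of norm at most one on the image of $V$ in $L^2(\xi)$. It is represented by some $h$ with $\int h^2\,d\xi\le1$. The measure $\mu=h\xi$ satisfies the hypothesis of Lemma 5, so
$$1\le\int|h|\,d\xi\le\left(\int h^2\,d\xi\right)^{1/2}\xi([0,\infty))^{1/2}\le1.$$
Equality implies that $\xi$ has mass one and that $|h|=1$ almost everywhere. Hence $\xi=|\mu|$, which Lemma 5 identifies as the stated distribution. Every vague subsequential limit is this probability measure, so the whole sequence converges weakly. ∎
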